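# When the Benders reformulation of the hop-constrained survivable network design problem is exact

Claude

*Autonomous unpublished manuscript*

Given an undirected graph and pairs of terminals, the hop-constrained survivable network design problem asks for a cheapest subgraph in which each pair is joined by $K$ edge-disjoint paths of at most $L$ edges. The Benders reformulation of Botton, Fortz, Gouveia and Poss replaces these paths by a fractional flow in a layered graph. We prove that this replacement preserves the set of feasible designs in every graph if and only if $K=1$, or $L\le 3$, or $K=2$ and $L\le 5$. The new positive case, $K=2$ and $L=5$, follows from a Menger-type characterization involving at most three edges. For $L=4$ and every $K$, we show that a design accepted by the reformulation contains at least $\lceil 2K/3\rceil$ edge-disjoint paths of at most four edges for each pair, and that this number is best possible. The proof gives a $3/2$-approximation algorithm for the maximum number of such paths between two nodes, improving the factor $2$ of Bley and Neto.

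*Key words:* survivable network; edge-disjoint paths; hop-constrained paths; Benders decomposition; integrality gap

## 1. Introduction

A communication network should keep delivering traffic with small delay after some of its links have failed. A common way to express this requirement is to ask for several short and disjoint routes for each demand. Let $G=(V,E)$ be an undirected graph, and let $o$ and $d$ be the origin and the destination of a demand. An *$L$-path* is a simple path from $o$ to $d$ with at most $L$ edges. The hop-constrained survivable network design problem looks for a minimum cost subgraph that contains $K$ edge-disjoint $L$-paths for each demand.

Formulations with one variable per edge have been studied mainly for small values of the parameters. Dahl (1999) treats $K=1$. Huygens et al. (2004) treat $K=2$ with $L=2,3$, and Dahl et al. (2006) and Diarrassouba (2009) extend their result to all $K$. Huygens and Mahjoub (2007) obtain a formulation for $K=2$ and $L=4$, and show by examples that their inequalities no longer suffice when $L=5$.

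Botton et al. (2010) handle all $K$ and $L$ through integer flows in the layered graph of Gouveia (1998). To apply Benders decomposition, they relax the integrality of the flows, and they ask whether this enlarges the set of feasible designs. Their Proposition 1 shows that it does not when $L=2,3$, or when $K=2$ and $L=4$. The case $K=1$ is immediate. Their Proposition 2 uses a hardness theorem of Itai et al. (1982) to show that, unless P = NP, the set is enlarged for each $L\ge5$ and some unspecified $K$. They leave the complete answer open, and their experiments produced no design on which the two models differ.

The question concerns the gap between fractional and integer length-bounded flows. Mahjoub and McCormick (2010) and Baier et al. (2010) study how this gap grows with the hop limit and with the size of the graph. The work closest to ours for four hops is that of Bley and Neto (2010). They prove that maximizing the number of edge-disjoint 4-paths is APX-complete, which extends the conditional negative result above to $L=4$. They also give a 2-approximation algorithm, which resolves the conflicts in an ordinary layered flow. The set packing algorithm of Cygan (2013), applied to sets of size at most four, gives the factor $5/3+\varepsilon$ with respect to the integer optimum.

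In this paper, we answer the question of Botton et al. for all $K$ and $L$, with no complexity assumption, and we determine exactly how much the relaxation can lose for four hops.

(i) The relaxed and the integer models accept the same designs in every undirected graph if and only if $K=1$, or $L\le3$, or $K=2$ and $L\le5$ (Proposition 3).

(ii) For $L=4$, every design accepted by the relaxed model contains $\lceil 2K/3\rceil$ edge-disjoint 4-paths, and this is best possible for each $K$ (Proposition 1 and Lemma 8). The known result for $K=2$ and $L=4$ is a special case. The proof gives a $3/2$-approximation algorithm with respect to the fractional optimum.

(iii) If a graph has a 5-path but no two edge-disjoint 5-paths, then either one edge lies on all 5-paths, or there are three edges of which every 5-path uses at least two (Proposition 2).

The negative half of (i) uses two small graphs adapted from classical examples. The main work lies in (ii) and (iii).

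Section 2 recalls the two models. Section 3 treats four hops and Section 4 treats five hops. Section 5 presents the examples and completes the classification.

## 2. Problem description

Graphs have no loops but may have parallel edges. All our counterexamples are simple. Once a design is fixed, the demands do not interact, so we consider a single demand from $o$ to $d$.

The layered graph has layers $0,\dots,L$. Layer $0$ consists of $o$, layer $L$ consists of $d$, and every other layer is a copy of $V\setminus\{o\}$. Each edge $e=uv$ gives an arc from each copy of one end to the copy of the other end in the next layer, whenever that copy exists. Let $A(e)$ be the set of these arcs. Consecutive copies of $d$ are joined by uncapacitated arcs. The model is

$$
(P)\qquad
\begin{array}{lll}
\min & \displaystyle\sum_{e\in E}c_eZ_e\\[2mm]
\text{s.t.} & U\ge0 \text{ is a flow of value } K \text{ from layer } 0 \text{ to layer } L,\\[1mm]
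& \displaystyle\sum_{a\in A(e)}U_a\le Z_e, & e\in E,\\[2mm]
& Z\in\{0,1\}^E,\quad U \text{ integer}.
\end{array}
$$

Model $(P')$ is obtained by dropping the integrality of $U$. The Benders reformulation is the projection of $(P')$ onto the variables $Z$. As in Botton et al. (2010), we write $\mathcal Z_i$ and $\mathcal Z_c$ for the sets of binary vectors $Z$ that are feasible for $(P)$ and $(P')$, respectively. Thus $\mathcal Z_i\subseteq\mathcal Z_c$.

A *fractional packing* of $L$-paths in a graph $H$ assigns nonnegative weights to the $L$-paths so that the paths through any edge have total weight at most one. Its value is the sum of the weights. Let $\nu_L^*(H)$ be the maximum value of a fractional packing, and let $\nu_L(H)$ be the maximum number of edge-disjoint $L$-paths.

**Lemma 1.** *Let $Z\in\{0,1\}^E$ and $H=(V,\{e:Z_e=1\})$. Then $Z\in\mathcal Z_i$ if and only if $\nu_L(H)\ge K$, and $Z\in\mathcal Z_c$ if and only if $\nu^*_L(H)\ge K$.*

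*Proof.* The layered graph is acyclic, so a feasible flow decomposes into weighted paths, with integer weights if the flow is integer. Each of these paths projects to an $od$-walk in $H$ with at most $L$ edges. Replacing every walk by an $L$-path contained in it gives a packing of value $K$. Conversely, every $L$-path lifts to the layered graph by waiting at $d$, so a packing of value $K$ gives a feasible flow. $\square$

We write $|P|$ for the number of edges of a path $P$, and $P[u,v]$ for its subpath from $u$ to $v$. Juxtaposition denotes the concatenation of walks.

## 3. Feasibility problem for four hops

We prove in this section that $\nu_4^*(H)\le\frac32\nu_4(H)$. An edge joining $o$ and $d$ is a path by itself and belongs to no other $od$-path, so it contributes exactly one to both $\nu_4$ and $\nu_4^*$. We may therefore set such edges aside and assume that $H$ has none.

### 3.1 Reformulation

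Let $N=V\setminus\{o,d\}$. For $v\in N$, let $\alpha(v)$ be the number of edges of $H$ between $o$ and $v$, and let $\beta(v)$ be the number between $v$ and $d$. Replace each edge of $H$ with both ends in $N$ by two opposite arcs, and call the resulting arc set $A$.

We define a network $D$ with nodes $o$, $d$ and $v^1,v^2,v^3$ for $v\in N$. Its arcs are the following.

- For $v\in N$, an arc $(o,v^1)$ of capacity $\alpha(v)$ and an arc $(v^3,d)$ of capacity $\beta(v)$.
- For $v\in N$, arcs $(v^1,v^2)$ and $(v^2,v^3)$ of infinite capacity.
- For $a=(u,v)\in A$, an *early copy* $(u^1,v^2)$ and a *late copy* $(u^2,v^3)$, each of capacity one.

Given a feasible $od$-flow in $D$, let $p_a$ and $q_a$ be its values on the early and the late copy of $a$. The flow is *admissible* if

$$p_a+q_a\le1,\qquad a\in A. \tag{1}$$

Flow conservation at $u^1$ and at $v^3$ gives

$$\sum_{a\text{ with tail }u}p_a\le\alpha(u),\qquad \sum_{a\text{ with head }v}q_a\le\beta(v). \tag{2}$$

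A 4-path with inner nodes $(v)$, $(u,v)$ or $(u,v,w)$ can be routed in $D$ through $(v^1,v^2,v^3)$, $(u^1,v^2,v^3)$ or $(u^1,v^2,w^3)$, respectively. Hence there is an admissible flow of value $\nu_4^*(H)$.

A *selection* $\sigma$ chooses one of the two copies of every $a\in A$. Let $D_\sigma$ be obtained from $D$ by deleting the copies that are not chosen, and let $\kappa(\sigma)$ be the maximum flow value in $D_\sigma$.

**Lemma 2.** *For any selection $\sigma$, one can find $\kappa(\sigma)$ edge-disjoint 4-paths of $H$ in polynomial time.*

*Proof.* An integer maximum flow of $D_\sigma$ gives $\kappa(\sigma)$ walks from $o$ to $d$ in $H$, each with at most four edges and with all inner nodes in $N$. Together, these walks use each arc of $A$ at most once. They can be chosen to use each edge at $o$ or $d$ at most once.

Remove closed subwalks, so that all walks are paths. If two paths still share an edge $uv$, they traverse it in opposite directions. Write them as $W_1(u,v)W_2$ and $W_1'(v,u)W_2'$. Each of $W_1,W_2,W_1',W_2'$ has one or two edges, so we may replace the two paths by the walks $W_1W_2'$ and $W_1'W_2$. Both operations preserve the properties in the previous paragraph and decrease the total length. Repeating them gives the required paths. $\square$

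Call $a\in A$ *split* if $p_a>0$ and $q_a>0$. Let $B$ be the bipartite multigraph with nodes $v^+$ and $v^-$ for $v\in N$, and with one edge $u^+v^-$ for each split arc $(u,v)$.

**Lemma 3.** *Any admissible flow can be transformed in polynomial time into an admissible flow of the same value for which $B$ is a forest.*

*Proof.* Take a cycle of $B$, possibly formed by two parallel edges. Its length is even, so we can give its edges alternating signs $s_a\in\{-1,1\}$. On the cycle, replace $(p_a,q_a)$ by $(p_a+\varepsilon s_a,\;q_a-\varepsilon s_a)$.

At a node $u^+$ of the cycle the two signs cancel, so the flows leaving $u^1$ and $u^2$ do not change. Likewise, at a node $v^-$ the flows entering $v^2$ and $v^3$ do not change. The sums $p_a+q_a$ are also unchanged. Taking the largest $\varepsilon$ that preserves nonnegativity gives an admissible flow of the same value with fewer split arcs. At most $|A|$ such steps are needed. $\square$

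### 3.2 Two selections

Fix an admissible flow of value $F$ for which $B$ is a forest, and put

$$r_a=\min(p_a,q_a),\qquad \rho=\sum_{a\in A}r_a .$$

We define two selections. The first is good when $\rho$ is small, and the second when $\rho$ is large.

Selection $\sigma_1$ chooses, for every arc, a copy that carries at least as much flow as the other copy.

Selection $\sigma_2$ agrees with $\sigma_1$ on the arcs that are not split. For the others, root each tree of $B$ arbitrarily, so that every edge of $B$ has a parent end and a child end. For a split arc $(u,v)$, selection $\sigma_2$ chooses the early copy if the child end is $u^+$, and the late copy if it is $v^-$. A node is the child end of at most one edge, so $\sigma_2$ has the following property.

> $(\ast)$ Among the split arcs with a given tail, at most one has its early copy chosen. Among the split arcs with a given head, at most one has its late copy chosen.

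Let $\sigma\in\{\sigma_1,\sigma_2\}$, and let $S$ be the side containing $o$ of a minimum cut of $D_\sigma$. For $v\in N$, let $\ell(v)$ be the least $h$ such that $v^h\in S$, with $\ell(v)=4$ if there is none. No arc of infinite capacity leaves $S$, so $v^h\in S$ if and only if $h\ge\ell(v)$. Table 1 lists the arcs of $D$ that leave $S$.

Table 1: Arcs of $D$ leaving $S$.

| Arc | Condition |
|---|---|
| $(o,u^1)$ | $\ell(u)\ge2$ |
| $(v^3,d)$ | $\ell(v)\le3$ |
| early copy of $(u,v)$ | $\ell(u)=1$ and $\ell(v)\ge3$ |
| late copy of $(u,v)$ | $\ell(u)\le2$ and $\ell(v)=4$ |

Call $a\in A$ *cut* if its chosen copy leaves $S$. Call it *missed* if it is not cut but its other copy leaves $S$. Let $m_a$ be the flow on the unchosen copy if $a$ is missed, and let $m_a=0$ otherwise. Only split arcs can have $m_a>0$.

The value $F$ is at most the total flow on the arcs of $D$ leaving $S$. By (1), the two copies of a cut arc together carry at most the capacity of its chosen copy. It follows that

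$$F\le\kappa(\sigma)+\sum_{a\in A}m_a. \tag{3}$$

**Lemma 4.** $F\le\kappa(\sigma_1)+\rho$.

*Proof.* Under $\sigma_1$, the unchosen copy of $a$ carries $r_a$. Thus $m_a\le r_a$, and (3) applies. $\square$

**Lemma 5.** $F\le2\kappa(\sigma_2)-\rho$.

*Proof.* By (3), it is enough to prove that, for $\sigma=\sigma_2$,

$$\sum_{a\text{ split}}(r_a+m_a)\le\kappa(\sigma_2). \tag{4}$$

Give each split arc $a$ the *charge* $r_a+m_a$. This charge is at most $p_a+q_a\le1$. We send the charge of $a=(u,v)$ to an arc of $D_\sigma$ by the following rules.

(a) If $a$ is cut, send it to the chosen copy of $a$.

(b) Suppose that $a$ is not cut and its early copy is chosen. If $\ell(u)\ge2$, send it to $(o,u^1)$. Otherwise $\ell(u)=1$, hence $\ell(v)\le2$, and we send it to $(v^3,d)$.

(c) Suppose that $a$ is not cut and its late copy is chosen. If $\ell(v)\le3$, send it to $(v^3,d)$. Otherwise $\ell(v)=4$, hence $\ell(u)\ge3$, and we send it to $(o,u^1)$.

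By Table 1, every receiving arc leaves $S$. We check that none receives more than its capacity. A chosen copy receives at most one charge, so this holds for the arcs in rule (a).

An arc $(o,u^1)$ leaving $S$ receives charges only from split arcs with tail $u$. If $\ell(u)=2$, only rule (b) can send it a charge, and by $(\ast)$ this happens at most once. If it does happen, the integer $\alpha(u)$ is positive by (2), so the capacity is at least one. If $\ell(u)\ge3$, Table 1 shows that no arc with tail $u$ is missed. Each charge received is then $r_a\le p_a$, and their sum is at most $\alpha(u)$ by (2).

An arc $(v^3,d)$ leaving $S$ receives charges only from split arcs with head $v$. If $\ell(v)=3$, only rule (c) can send it a charge. This happens at most once by $(\ast)$, and then $\beta(v)\ge1$ by (2). If $\ell(v)\le2$, no arc with head $v$ is missed. Each charge received is then $r_a\le q_a$, and their sum is at most $\beta(v)$.

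The total charge is therefore at most the capacity of the minimum cut, which proves (4). $\square$

Adding the inequalities of Lemmas 4 and 5 eliminates $\rho$ and gives

$$2F\le\kappa(\sigma_1)+2\kappa(\sigma_2). \tag{5}$$

By Lemma 3 we may take $F=\nu_4^*(H)$, and by Lemma 2 the right-hand side of (5) is at most $3\nu_4(H)$. Together with Lemma 1, this proves:

**Proposition 1.** *Every undirected graph $H$ satisfies $\nu_4(H)\ge\frac23\nu_4^*(H)$. In particular, for $L=4$ and any $K\ge1$, every design in $\mathcal Z_c$ contains at least $\lceil2K/3\rceil$ edge-disjoint 4-paths.*

Lemma 8 below shows that the bound is attained for every $K$.

### 3.3 Algorithmic approach

The proof uses one linear program of polynomial size and two maximum flow computations.

**Algorithm 1: Rounding for four hops**

1. Set aside the edges joining $o$ and $d$.
2. Compute a maximum admissible flow in $D$ by linear programming.
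3. Make $B$ a forest as in Lemma 3, and construct $\sigma_1$ and $\sigma_2$.
4. Compute integer maximum flows in $D_{\sigma_1}$ and $D_{\sigma_2}$.
5. Convert the larger flow into paths as in Lemma 2, and return them together with the edges of step 1.

Inequality (5) gives its guarantee.

**Corollary 1.** *Algorithm 1 runs in polynomial time and returns at least $\frac23\nu_4^*(H)$ edge-disjoint 4-paths. It is thus a $3/2$-approximation algorithm for the maximum number of edge-disjoint 4-paths in an undirected graph.*

## 4. Feasibility problem for five hops

Throughout this section, $H$ is a graph with $\nu_5(H)=1$. An $od$-walk with at most five edges contains a 5-path, so any two such walks share an edge.

Fix a shortest $od$-path $Q$, with nodes $o=v_0,v_1,\dots,v_\delta=d$ and edges $e_h=v_{h-1}v_h$. Thus $\delta\le5$. The *trace* of a 5-path $P$ is the set

$$T(P)=\{h: e_h\text{ belongs to }P\}.$$

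Every trace is nonempty, because $Q$ is a 5-path. The following lemma allows us to ignore the edges outside $Q$ when $\delta$ is 3 or 4.

**Lemma 6.** *If $\delta\in\{3,4\}$, the traces of any two 5-paths intersect.*

*Proof.* We first show that every 5-path $P$ visits its nodes on $Q$ in increasing order. Suppose that it visits $v_j$ before $v_i$, with $i<j$. Then $1\le i<j\le\delta-1$. Since $Q$ is shortest,

$$5\ge|P|\ge j+(j-i)+(\delta-i)=\delta+2(j-i).$$

This forces $\delta=3$, $i=1$ and $j=2$. The subpaths $P[o,v_2]$ and $P[v_1,d]$ have no common node. Hence $P[o,v_2]\,e_3$ and $e_1P[v_1,d]$ are edge-disjoint 5-paths, a contradiction.

Now divide a 5-path $P$ into pieces at its nodes on $Q$. A piece that is not an edge of $Q$ is called an *ear*. An ear runs from some $v_i$ to some $v_j$ with $i<j$, and has no inner node on $Q$. Its *span* is $\{i+1,\dots,j\}$. By the previous paragraph, the span of an ear of $P$ is disjoint from $T(P)$.

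Suppose that the lemma fails. Among the pairs $P,P'$ of 5-paths with disjoint traces, choose one that minimizes

$$|E(P)\setminus E(Q)|+|E(P')\setminus E(Q)|. \tag{6}$$

The span of each ear of $P$ meets $T(P')$. Otherwise, we could replace this ear by the subpath of $Q$ with the same ends. This would not lengthen $P$, would keep the traces disjoint, and would decrease (6). In the same way, the span of each ear of $P'$ meets $T(P)$.

The paths $P$ and $P'$ share an edge $f=xy$, which does not belong to $Q$. Say that $P$ traverses it from $x$ to $y$. If $P'$ traverses it from $y$ to $x$, consider the walks

$$P[o,x]\,P'[x,d]\qquad\text{and}\qquad P'[o,y]\,P[y,d].$$

They have at most eight edges in total, and each has at least $\delta\ge3$ edges. So each has at most five. Together they use each edge of $Q$ at most once, and they use two fewer edges outside $Q$ than $P$ and $P'$ do, counted with multiplicity. They therefore contain a pair of 5-paths that contradicts the minimality of (6). Hence both paths traverse $f$ from $x$ to $y$.

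Let the ear of $P$ containing $f$ run from $v_i$ to $v_j$, and let the ear of $P'$ containing $f$ run from $v_k$ to $v_l$. The span of the first ear meets $T(P')$, while the span of the second does not. So the first span is not contained in the second. Symmetrically, the second is not contained in the first. After exchanging the names of the paths if necessary, we have

$$i<k\qquad\text{and}\qquad j<l.$$

If $x$ were on $Q$, both ears would start at $x$. If $y$ were on $Q$, both would end at $y$. Thus neither $x$ nor $y$ is on $Q$. It follows that $|P'[o,x]|\ge k+1$ and $|P[y,d]|\ge\delta-j+1$, so

$$|P'[y,d]|\le3-k\le2,\qquad |P[o,x]|\le3-(\delta-j)\le2. \tag{7}$$

The walk $W=P[o,x]\,f\,P'[y,d]$ has at most five edges, so it contains an edge of $Q$. This edge lies in $P[o,x]$ or in $P'[y,d]$. The two cases are symmetric under the simultaneous exchange of $o$ with $d$ and of $P$ with $P'$, so we assume the first.

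Since $x$ is not on $Q$ and $|P[o,x]|\le2$, the path $P[o,x]$ consists of $e_1$ and an edge $v_1x$. Hence $i=1$ and $k\ge2$. By (7), $P'[y,d]$ is a single edge. Thus every edge of $W$ other than $e_1$ has $x$ or $y$ as an end.

Finally, consider $W'=P'[o,v_k]\,Q[v_k,d]$. It is no longer than $P'$. It avoids $x$ and $y$, because these nodes are not on $Q$ and come after $v_k$ on $P'$. It also avoids $e_1$, because $1\notin T(P')$ and $k\ge2$. So $W$ and $W'$ are edge-disjoint $od$-walks with at most five edges, a contradiction. $\square$

When $\delta=2$, two traces can be disjoint, but a single additional edge accounts for all such pairs.

**Lemma 7.** *Suppose that $\delta=2$ and that both $\{1\}$ and $\{2\}$ occur as traces. Then some edge outside $Q$ belongs to every 5-path whose trace has one element.*

*Proof.* Take any 5-paths $P$ and $P'$ with traces $\{1\}$ and $\{2\}$. Write $P=e_1R$ and $P'=R'e_2$. The path $R$ runs from $v_1$ to $d$, and $R'$ runs from $o$ to $v_1$. Both have at most four edges and contain no edge of $Q$, and they share an edge.

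Let $z\ne v_1$ be a common node of $R$ and $R'$. The walk $R'[o,z]\,R[z,d]$ contains no edge of $Q$, so it has at least six edges. Therefore

$$|R[v_1,z]|+|R'[z,v_1]|\le2,$$

and $z$ is the node that follows $v_1$ on $R$. In particular, there is only one such node. The shared edge thus joins $v_1$ to $z$, so it is both the first edge of $R$ and the last edge of $R'$. As this holds for every choice of $P$ and $P'$, the edge does not depend on either choice. $\square$

Lemmas 6 and 7 lead to the following characterization.

**Proposition 2.** *Let $H$ be an undirected graph containing a 5-path. Then $H$ has no two edge-disjoint 5-paths if and only if one of the following holds:*

(a) *some edge belongs to every 5-path;*

(b) *there are three edges of which every 5-path contains at least two.*

*Consequently, $\nu_5(H)=1$ implies $\nu_5^*(H)\le3/2$.*

*Proof.* Each of (a) and (b) implies that any two 5-paths share an edge. Moreover, (a) bounds the value of a fractional packing by $1$. Under (b), adding the capacity constraints of the three edges bounds it by $3/2$. It remains to prove that $\nu_5(H)=1$ implies (a) or (b).

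If $\delta=1$, then (a) holds with $e_1$, since traces are nonempty.

Let $\delta=2$. If $\{1\}$ is not a trace, then (a) holds with $e_2$. If $\{2\}$ is not a trace, it holds with $e_1$. Otherwise (b) holds with $e_1$, $e_2$ and the edge given by Lemma 7.

Let $\delta=5$. Keep the edges whose ends have different distances from $o$, and orient them away from $o$. The directed $od$-paths are exactly the 5-paths of $H$, so Menger's theorem gives (a).

Let $\delta\in\{3,4\}$. If some trace has one element, Lemma 6 gives (a). So assume that all traces have at least two elements. For $\delta=3$, this is (b).

We are left with $\delta=4$. Suppose that some $e_h$ has a parallel edge. Using that edge instead of $e_h$ shows that $T(P)\setminus\{h\}$ is a trace for every 5-path $P$. It has at least two elements, so (b) holds with the other three edges of $Q$.

Suppose finally that no edge of $Q$ has a parallel edge. A path that contains $v_{h-1}$ and $v_h$, but not $e_h$, then uses at least two edges between these nodes. Recall from the proof of Lemma 6 that 5-paths visit their nodes on $Q$ in increasing order. A path with trace $\{1,3\}$, $\{2,3\}$ or $\{2,4\}$ would contain all five nodes of $Q$ and only two of its edges, so it would have at least six edges. The only possible traces with two elements are therefore $\{1,2\}$, $\{1,4\}$ and $\{3,4\}$. By Lemma 6, the first and the last cannot both occur. Hence (b) holds with $e_1,e_2,e_4$ or with $e_1,e_3,e_4$. $\square$

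Proposition 2 also identifies inequalities that suffice in the space of design variables. They have the same coefficients and right-hand side as the two-layered 4-path-cut inequalities of Huygens and Mahjoub (2007).

**Corollary 2.** *Let $K=2$ and $L=5$. Then $\mathcal Z_c=\mathcal Z_i$, and this set consists of the binary vectors $Z$ that satisfy*

$$\sum_{e\in E}w_eZ_e\ge4 \tag{8}$$

*for every $w\in\{0,1,2\}^E$ that gives weight at least $2$ to each 5-path of $G$.*

*Proof.* A design in $\mathcal Z_c$ carries a fractional packing of value two. Multiplying its capacity constraints by $w_e$ and adding them gives (8).

Now let $Z\notin\mathcal Z_i$ be binary, and let $H$ be its graph. Put $w_e=2$ on the edges outside $H$. If $H$ contains a 5-path, apply Proposition 2, and give weight $2$ to the edge in (a), or else weight $1$ to the three edges in (b). All remaining edges get weight $0$. Every 5-path of $G$ has weight at least $2$, while $\sum_e w_eZ_e\le3$. So $Z$ violates (8), and $Z\notin\mathcal Z_c$. $\square$

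Botton et al. (2010, inequality (14)) separate one five-hop example of Huygens and Mahjoub by a Benders cut supported on three of its edges. By Proposition 2, every infeasible design for $K=2$ and $L=5$ violates an inequality (8) that involves at most three of its edges.

## 5. Complete classification

Two constructions cover all remaining values of $K$ and $L$. The first is a chain of short and long alternatives. Such chains are standard examples of fractional length-bounded flows (see Baier et al., 2010), and we claim no novelty for it.

**Lemma 8.** *For every $L\ge4$ and $K\ge1$, there is a simple graph $H$ with $\nu_L^*(H)\ge K$ and $\nu_L(H)=\lceil2K/3\rceil$.*

*Proof.* Take nodes $o,x,y,d$. Join each consecutive pair by a short route and a long route, all six routes being internally disjoint. Between $o$ and $x$ the routes have $L-3$ and $L-2$ edges. Between $x$ and $y$, and between $y$ and $d$, they have one and two edges. Call this graph $C$.

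The path formed by the three short routes has $L-1$ edges, so an $L$-path takes at most one long route. Any two $L$-paths therefore share a short route, and $\nu_L(C)=1$. Giving weight $1/2$ to each of the three paths with exactly one long route shows that $\nu_L^*(C)\ge3/2$.

Write $K=3s+t$ with $t\in\{0,1,2\}$. Let $H$ consist of $2s$ copies of $C$ and $t$ paths with two edges, all disjoint except for $o$ and $d$. Every $od$-path lies within one of these parts. Hence $\nu_L^*(H)\ge3s+t=K$ and $\nu_L(H)=2s+t=\lceil2K/3\rceil$. $\square$

The second construction starts from the classical two-commodity example in which the two diagonals of a four-cycle can be routed fractionally but not integrally (see Schrijver, 2003). We use the hop limit to impose these two demands with a single pair of terminals.

**Lemma 9.** *For every $L\ge6$, there is a simple graph $H$ with $\nu_L^*(H)\ge2$ and $\nu_L(H)=1$.*

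*Proof.* Take a cycle $x_1x_2x_3x_4$ and add the edges $ox_1$ and $x_2d$. Add a path $X$ from $o$ to $x_4$ and a path $Y$ from $x_3$ to $d$, each with $L-3$ edges and with new inner nodes. The four paths

$$(o,x_1,x_2,x_3)\,Y,\qquad (o,x_1,x_4,x_3)\,Y,\qquad X\,(x_4,x_1,x_2,d),\qquad X\,(x_4,x_3,x_2,d)$$

have $L$ edges each, and every edge lies on exactly two of them. Giving them weight $1/2$ shows that $\nu_L^*(H)\ge2$.

Suppose that there are two edge-disjoint $L$-paths. Both $o$ and $d$ have degree two, so each of $ox_1$, $X$, $x_2d$ and $Y$ is used by exactly one of the paths. A path using both $X$ and $Y$ has at least $2L-5>L$ edges. Hence one path crosses the cycle from $x_1$ to $x_3$, and the other from $x_4$ to $x_2$. Any two such subpaths of the cycle share an edge, a contradiction. $\square$

We can now state the main result.

**Proposition 3.** *Let $K,L\ge1$. The equality $\mathcal Z_c=\mathcal Z_i$ holds for every undirected graph and every choice of terminals if and only if*

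$$K=1,\qquad\text{or}\qquad L\le3,\qquad\text{or}\qquad K=2\text{ and }L\le5.$$

*For all other $K$ and $L$, it fails on a simple graph with a single demand.*

*Proof.* We use Lemma 1 throughout. For $K=1$, a fractional packing of positive value contains an $L$-path.

The case $L\le3$ is known (Botton et al., 2010, Proposition 1). We include the argument in order to cover parallel edges. The case $L=1$ is trivial. For $L=2,3$, set aside the edges joining $o$ and $d$, and delete from $D$ all late copies if $L=3$, or all copies if $L=2$. A fractional packing of $L$-paths gives a flow of the same value in this network. An integer maximum flow gives walks with at most $L$ edges, and the exchanges in Lemma 2 preserve this bound. Thus $\nu_L=\nu_L^*$.

For $K=2$, the case $L=4$ follows from Proposition 1, since $\lceil4/3\rceil=2$. The case $L=5$ is Corollary 2.

In every other case, either $K\ge3$ and $L\ge4$, or $K=2$ and $L\ge6$. In the first case $\lceil2K/3\rceil<K$, so Lemma 8 gives a design in $\mathcal Z_c\setminus\mathcal Z_i$. In the second case Lemma 9 gives one. $\square$

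For the parameters in Proposition 3, the integer feasibility test in the algorithms of Botton et al. can thus be omitted, whatever the number of demands. For any other parameters, omitting it can give a wrong answer. It suffices to place one of the examples in a large complete graph, with cost zero on its edges and cost one elsewhere.

For four hops, Proposition 1 and Lemma 8 also determine by how much the flow value must be raised to make the test unnecessary.

**Corollary 3.** *The largest ratio $\nu_4^*(H)/\nu_4(H)$ over undirected graphs containing a 4-path is exactly $3/2$. For $L=4$, the smallest integer flow value in $(P')$ that guarantees $K$ edge-disjoint 4-paths in every feasible design of every graph is $\lfloor(3K-1)/2\rfloor$.*

*Proof.* The ratio is at most $3/2$ by Proposition 1, and the graph $C$ of Lemma 8 attains it. The same two results show that flow value $K'$ guarantees exactly $\lceil2K'/3\rceil$ paths. This number is at least $K$ if and only if $K'>3(K-1)/2$. $\square$
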